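# Limits to the accuracy of conditional empirical likelihood with smooth estimating equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim proposed two conditional empirical likelihood (EL) ratios that replace profiling by plugging in an estimate of an orthogonal nuisance parameter. The full ratio keeps the nuisance equations and the reduced ratio drops them. She asked whether the reduced ratio is Bartlett correctable.

For smooth, just-identified estimating equations, under moment and Cramér conditions, we show that it is, with error $O(n^{-2})$. For the full ratio we find the exact $n^{-1}$ error that survives every rescaling. In smooth M-type regression with a nuisance intercept, this error vanishes for all error laws only for least squares.

When the estimating functions and their derivatives are bounded, we also find the range of $x$ in which the chi-square tail has vanishing relative error. Unless explicit coefficients degenerate, it is exactly $o(n^{1/2})$ for the full ratio and $o(n^{3/5})$ for the reduced ratio. An example exhibits both limits. Profiling, or estimating the nuisance parameter under the null hypothesis, extends the range to $n^{1-\epsilon}$ for every $\epsilon>0$.

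## 1 Introduction

Empirical likelihood (EL) shares with parametric likelihood the property that rescaling the ratio statistic reduces the coverage error from $n^{-1}$ to $n^{-2}$ [6]. With nuisance parameters this Bartlett correction is delicate. Lazar and Mykland [11] showed that it can fail. Chen and Cui [5] traced the failure to the way the nuisance parameter is removed, and proved that the profile ratio is correctable.

Profiling is a nested optimization, so plug-in alternatives are attractive (see [7, 3] for their first-order theory). Kim [9] showed that under parameter orthogonality two plug-in ratios agree with the profile ratio up to $o_p(1)$. After observing undercoverage in regression, mainly for least squares, she asked in Section 5.3.2 of [9] whether the cheaper, reduced ratio is Bartlett correctable.

We determine how far this agreement extends for smooth equations. The answer to Kim's question is then yes, whereas the full ratio generally has an $n^{-1}$ error that no rescaling removes. Dropping the nuisance equations thus gains accuracy as well as speed. The reduced ratio has its own limit, however: its tail generally departs from the chi-square tail at $x\asymp n^{3/5}$, where the profile ratio is still accurate. Both defects come from one quadratic form, the drift of the nuisance estimate along a parameterized sub-family of distributions. Non-smooth scores, such as the quantile and Huber scores, are not covered.

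The sub-family is the population version of those used in [9] and in Mykland's dual likelihood [12]. We compare each statistic with a large deviation rate function along it, which avoids computing fourth cumulants. Large deviations were related to the cumulants of signed roots in [13], and to EL on the logarithmic scale in [10]. Our saddlepoint calculation follows [8, 14], and the passage from a perturbed normal density to Bartlett correction is the idea of [2].

Section 2 defines the statistics and the sub-family. Section 3 treats Bartlett correction, Section 4 the tails, and Section 5 M-type regression. Proofs are in the appendix. Throughout, dimensions are fixed and $q$ is that of the parameter of interest. We write $G$ and $g$ for the $\chi^2_q$ distribution function and density, and $\omega$ for a uniform random unit vector in $R^q$. Square brackets after a derivative enclose the directions of differentiation.

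## 2 Conditional empirical likelihood and a parameterized sub-family

Let $z_1,\dots,z_n$ be independent, with laws that may depend on $i$ and $n$, and put $\bar Eh=n^{-1}\sum Eh(z_i)$. The parameter $\theta=(\theta_1,\theta_2)$ and the estimating function $m=(m_1,m_2)$ both have blocks of dimensions $p_1$ and $q$. The true value is taken to be $\theta=0$, and $m$ and its derivatives are evaluated there unless an argument is shown. Define

$$
\ell(\theta)=-2\log\max\Big\{\prod n\pi_i\ \Big|\ \sum\pi_im(z_i,\theta)=0,\ \sum\pi_i=1,\ \pi_i\ge0\Big\}
=2\sup_\lambda\sum\log\{1+\lambda^\top m(z_i,\theta)\},
$$

and define $\ell_2(\theta)$ in the same way from $m_2$ alone. Let $\tilde\theta$ solve $\sum m(z_i,\theta)=0$. The profile, full conditional and reduced conditional ratios of [9] are

$$
\overline W=\min_{\theta_1}\ell(\theta_1,0),\qquad W=\ell(\tilde\theta_1,0),\qquad \widetilde W=\ell_2(\tilde\theta_1,0).
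$$

We also consider

$$
W^\circ=\ell(\hat\theta_1,0),\qquad \widetilde W^\circ=\ell_2(\hat\theta_1,0),\qquad\text{where }\sum m_1(z_i,\hat\theta_1,0)=0 .
$$

Roots and minima are taken in a sufficiently small fixed ball $\Theta$ about $0$, and a statistic is infinite if its root does not exist. This localization is not needed in Section 5.

**Condition 1** $Em(z_i,0)=0$ for every $i$, $\bar E(mm^\top)=I$ and $\bar E(\partial m/\partial\theta^\top)=-I$.

This is orthogonality in the form (A.8) of [9]. Both matrices are block diagonal, and each block has been standardized.

**Condition 2** $m(z,\cdot)$ is infinitely differentiable on $\Theta$. For each $K$, the variables $A_K(z_i)=1+\max_{j\le K}\sup_\Theta\|\partial^jm(z_i,\theta)\|$ have moments of every order, bounded in $i$ and $n$.

**Condition 3** For each $K$ there are vectors $V_i=V_i(z_i)$ of bounded dimension, with moments of every order bounded in $i$ and $n$, such that:

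(i) $EV_i=0$ and $\bar E(VV^\top)=I$;

(ii) each product $h$ of at most $K$ components of $m,\partial m,\dots,\partial^Km$ satisfies $h(z_i)-Eh(z_i)=c_h^\top V_i$, with $c_h$ free of $i$;

(iii) $\limsup_n\sup_{\|t\|\ge\epsilon}n^{-1}\sum|E\exp(\mathrm i\,t^\top V_i)|<1$ for every $\epsilon>0$.

For i.i.d. data this is Cramér's condition for a basis of the centered products. The next condition is used only for tail probabilities.

**Condition 4** For each $K$, $A_K(z_i)$ and $V_i$ are bounded uniformly in $i$ and $n$.

Let $P$ be the average law of the $z_i$, and consider the sub-family

$$
dQ_s=(1+s^\top m_2)\,dP,\qquad s\in R^q, \tag{1}
$$

whose members may be signed measures. If the empirical distribution were $Q_s$, the EL weights with multiplier $(0,s)$ would return $P$. Define a quadratic and a quintic form by

$$
\delta(s)=\bar E\Big\{\tfrac12\,\partial^2_{\theta_2}m_1[s,s]+(s^\top m_2)\,\partial_{\theta_2}m_1[s]\Big\},\qquad
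\eta(s)=\tfrac12\,s^\top\bar E\,\partial^2_{\theta_1}m_2[\delta(s),\delta(s)]. \tag{2}
$$

Their coefficients may depend on $n$ but are bounded.

**Lemma 1** *Assume Conditions 1 and 2. The root near $0$ of $\int m(z,\theta)\,dQ_s=0$ satisfies $\theta_1=\delta(s)+O(\|s\|^3)$ and $\theta_2=s+O(\|s\|^2)$. The root of $\int m_1(z,\theta_1,0)\,dQ_s=0$ is exactly $\theta_1=0$.*

Orthogonality therefore removes the linear drift of $\tilde\theta_1$ along (1), but not the quadratic drift.

## 3 Bartlett correction

**Theorem 1** *Assume Conditions 1–3. For each of the five statistics $T$ there is a bounded sequence $B_n$ such that, uniformly in $x>0$,*

$$
P(T\le x)=G(x)-n^{-1}(B_n+D_nx)\,xg(x)+O(n^{-2}). \tag{3}
$$

*Here $D_n=E\|\delta(\omega)\|^2$ for $T=W$, and $D_n=0$ for the other four. Consequently:*

*(a) For $T=\widetilde W$, and also for $\overline W$, $W^\circ$ and $\widetilde W^\circ$,*

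$$
\sup_x|P\{T\le(1+B_n/n)x\}-G(x)|=O(n^{-2}).
$$

*(b) With $C_q=\min_a\sup_{x>0}|x-a|\,xg(x)>0$,*

$$
\inf_{c>0}\sup_x|P(W\le cx)-G(x)|=\frac{C_q\,E\|\delta(\omega)\|^2}{n}+O(n^{-2}).
$$

**Remark 1** For i.i.d. data, the statement about $\overline W$ is due to [5] and is included as a benchmark. That a Bartlett correction can fail was shown in [11]. Part (b) gives, under orthogonality, the exact obstruction and the smallest error that rescaling can achieve. Part (a) shows that the same plug-in estimate causes no such obstruction once the nuisance equations are dropped.

## 4 Range of the chi-square approximation

Theorem 1 does not distinguish the order of accuracy of $\widetilde W$ from that of $\overline W$. Their tails do. Put $\varrho_T(x)=P(T>x)/\{1-G(x)\}$.

**Theorem 2** *Assume Conditions 1–4, fix $C,\epsilon>0$, and let $0\le x_n\le n^{1-\epsilon}$.*

*(a) Uniformly in $0\le x\le Cn^{1/2}$,*

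$$
\varrho_W(x)=E\exp\Big\{\frac{x^2}{2n}\|\delta(\omega)\|^2\Big\}+o(1).
$$

*If $\liminf E\|\delta(\omega)\|^2>0$, then $\varrho_W(x_n)\to1$ if and only if $x_n=o(n^{1/2})$, and $\varrho_W(x_n)\to\infty$ when $x_n/n^{1/2}\to\infty$.*

*(b) Uniformly in $0\le x\le Cn^{3/5}$,*

$$
\varrho_{\widetilde W}(x)=E\cosh\Big\{\frac{x^{5/2}}{n^{3/2}}\,\eta(\omega)\Big\}+o(1).
$$

*If $\liminf E\eta(\omega)^2>0$, then $\varrho_{\widetilde W}(x_n)\to1$ if and only if $x_n=o(n^{3/5})$, and $\varrho_{\widetilde W}(x_n)\to\infty$ when $x_n/n^{3/5}\to\infty$.*

Both departures make the tests anticonservative. A Bartlett factor cannot repair them, since it changes the chi-square tail by a factor $1+o(1)$ throughout $x=o(n)$. Changing the plug-in estimate does repair them.

**Theorem 3** *Assume Conditions 1–4, and let $T$ be $\overline W$, $W^\circ$ or $\widetilde W^\circ$. For every $\epsilon>0$, uniformly in $0\le x\le n^{1-\epsilon}$, we have $\varrho_T(x)\to1$ and*

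$$
\frac{P\{T>(1+B_n/n)x\}}{1-G(x)}=1+O\Big(\frac{(1+x)^2}{n^2}\Big).
$$

**Remark 2** The statistics $W^\circ$ and $\widetilde W^\circ$ need one nuisance fit for each hypothesized value of $\theta_2$, but no nested optimization.

## 5 Empirical likelihood for M-type linear regression

### 5.1 Bartlett correction of the reduced ratio

Consider the regression model of [9],

$$
Y_i=x_{1i}^\top\beta_1+x_{2i}^\top\beta_2+e_i,
$$

with fixed $x_i=(x_{1i},x_{2i})$ and estimating function $x_i\psi(Y_i-x_i^\top\beta)$. For continuous $\psi$, the transformation in Section 5.2 of [9] replaces $x_{2i}$ by its least squares residual on $x_{1i}$. After standardizing each block, the regressors become $(w_i,u_i)$, with second moment matrix $I$. The statistics $W$ and $\widetilde W$ are then Kim's $W_E(\zeta_{20}|\tilde\zeta_1)$ and $\widetilde W_E(\zeta_{20})$.

**Condition 5** $\psi$ is nondecreasing and infinitely differentiable. The errors are i.i.d., with a density whose support is an interval. Also $E\psi(e)=0$, $\sigma^2=E\psi^2(e)>0$ and $b=E\psi'(e)>0$, and each $\sup_{|t|\le1}|\psi^{(j)}(e+t)|$, $j\ge0$, has moments of every order.

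We speak of the *bounded case* when these suprema are bounded.

**Condition 6** The design has full rank. For each $k$ there is a constant $C$ such that, for large $n$, $\max_iF(x_i)^2\le Cn^{-1}\sum F(x_i)^2$ for all polynomials $F$ of degree at most $k$.

The inequality holds for finitely many design points with positive limiting frequencies. It also holds for almost every sequence of i.i.d. bounded covariates. Put

$$
\nu=\frac{\sigma E\psi''(e)}{2b^2},\qquad \kappa=\nu-\frac{E\{\psi(e)\psi'(e)\}}{\sigma b},\qquad a(s)=\frac1n\sum w_i(u_i^\top s)^2 .
$$

**Lemma 2** *Conditions 5 and 6 imply Conditions 1–3 after standardization, and Condition 4 in the bounded case. The corresponding theorems hold with roots and minima taken over the whole parameter space. Moreover,*

$$
\delta(s)=\kappa\,a(s),\qquad \eta(s)=\frac{\nu\kappa^2}{n}\sum(u_i^\top s)\{w_i^\top a(s)\}^2. \tag{4}
$$

**Corollary 1** *Under Conditions 5 and 6, $\widetilde W$ is Bartlett correctable with error $O(n^{-2})$. Its factor $B_n$ can be taken to be a fixed polynomial in design moments and standardized moments of $\psi(e),\psi'(e),\dots$. The error remains $O(n^{-2})$ when the latter are estimated from the residuals of the M-estimator.*

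*For least squares, $W=W^\circ$ and $\widetilde W=\widetilde W^\circ$, and the factor of $\widetilde W$ is given by*

$$
\frac{qB_n}{n}=\frac{Ee^4}{2\sigma^4}\sum_ih_{ii}^2-\frac{(Ee^3)^2}{3\sigma^6}\sum_{i,j}h_{ij}^3+\sum_ih_{ii}k_{ii}, \tag{5}
$$

*where $h_{ij}=u_i^\top u_j/n$ and $k_{ii}=\|w_i\|^2/n$.*

The first two terms of (5) are Chen's factor without nuisance parameters [4]. The third is the cost of plugging in.

### 5.2 Lower bounds for losses other than least squares

**Example** Take $n/3$ observations at each of the doses $t=0,1,3$, and test the quadratic term in a regression on $1,t,t^2$. At the three doses, $u$ is proportional to $(2,-3,1)$. The vector $w^\top a(1)$ is the projection of $u^2$ on the span of $1$ and $t$, so it is proportional to

$$
(4,9,1)+\tfrac97(2,-3,1)=\tfrac17(46,36,16).
$$

Since $2\cdot46^2-3\cdot36^2+16^2=600$, neither design factor in (4) vanishes.

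Let $e=\log\{S/(1-S)\}$, where $S$ has density $2(1-t)$ on $(0,1)$. Use the maximum likelihood score $\psi(t)=3/\{1+\exp(-t)\}-1$, which falls in the bounded case. Then

$$
\psi(e)=3S-1,\qquad \psi'(e)=3S(1-S),\qquad \psi''(e)=3S(1-S)(1-2S).
$$

Hence $\sigma^2=b=1/2$ and $E\psi''=E\psi\psi'=1/10$, so $\nu=-\kappa=\sqrt2/10$. In this model the best rescaling of $W$ has error of exact order $n^{-1}$. The chi-square ranges of $W$ and $\widetilde W$ are exactly $o(n^{1/2})$ and $o(n^{3/5})$.

These limits are not peculiar to this score.

**Theorem 4** *Let $\psi$ be nondecreasing and infinitely differentiable, take both signs, and not be affine.*

*(a) There is a compactly supported error law satisfying Condition 5 with $\kappa\ne0$. Under this law, for every design satisfying Condition 6 with an intercept among the nuisance regressors,*

$$
\liminf_{n}\ n\,\inf_{c>0}\sup_x|P(W\le cx)-G(x)|\ge C_q\kappa^2>0,
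$$

*and the chi-square range of $W$ is exactly $o(n^{1/2})$.*

*(b) If $\psi$ is also bounded, the law can be chosen with $\kappa\nu\ne0$. For the design of the Example, the chi-square range of $\widetilde W$ is then exactly $o(n^{3/5})$.*

Among smooth convex losses, least squares is therefore the only one for which the full conditional ratio is always Bartlett correctable.

## 6 Appendix

### 6.1 Proofs for the results in Sections 2, 3 and 4

**Proof of Lemma 1** By Condition 1, the linear part of $\int m(z,\theta)dQ_s$ in $(\theta,s)$ is $(0,s)-\theta$. The root is therefore $(0,s)+O(\|s\|^2)$. The quadratic part of the first block is

$$
\bar E\{\tfrac12\partial^2m_1[\theta,\theta]+(s^\top m_2)\,\partial m_1[\theta]\},
$$

and substituting the root gives $\delta(s)$. The last claim follows from $\bar Em_1=0$ and $\bar E(m_1m_2^\top)=0$. ∎

Fix $\gamma\in(0,2/5]$ and an integer $K\ge3+5/\gamma$, and put $\rho=n^{-\gamma}$ and $L=n^{\gamma/4}$. Take $V_i\in R^d$ from Condition 3, rotated so that its first $q$ coordinates are $m_2$. Write $v=(s,y)$ accordingly, and let $\bar V=n^{-1}\sum V_i$.

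We denote the Taylor polynomial of degree $K$ by $\langle\cdot\rangle_K$. A function is called *smooth* if it is defined on a fixed neighborhood of the origin and each derivative is bounded uniformly in $n$.

Define the polynomial

$$
\begin{aligned}
\Lambda_v(\theta,\lambda)&=\bar E\big\{\langle\log(1+\lambda^\top m(z,\theta))\rangle_K\,(1+v^\top V)\big\}\\
&=\lambda^\top(\mu-\theta)-\tfrac12\|\lambda\|^2+O(\|(v,\theta,\lambda)\|^3),
\end{aligned}\tag{A.1}
$$

where $\mu=(\mu_1,s)=\bar E(mV^\top)v$. By Condition 3, $\Lambda_{\bar V}$ is the Taylor polynomial of

$$
\Lambda^*(\theta,\lambda)=n^{-1}\sum\log\{1+\lambda^\top m(z_i,\theta)\}.
$$

We imitate the five statistics using $\Lambda_v$. Let $\tilde\theta(v)$ solve $\partial_\lambda\Lambda_v(\theta,0)=0$, and let $\hat\theta_1(v)$ solve the first block of this equation with $\theta_2=0$. Put $\xi=(\theta_1,\lambda_1,\lambda_2)$ and $H_v(\xi)=\Lambda_v((\theta_1,0),\lambda)$.

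- For $\overline W$, let $\xi(v)=\bar\xi(v)$ be the stationary point of $H_v$.
- For $W$ and $W^\circ$, set $\theta_1$ equal to $\tilde\theta_1(v)$ and $\hat\theta_1(v)$ respectively, and solve $\partial_\lambda H_v=0$.
- For $\widetilde W$ and $\widetilde W^\circ$, use the same values of $\theta_1$, set $\lambda_1=0$, and solve $\partial_{\lambda_2}H_v=0$.

By (A.1) and the implicit function theorem, all five maps are smooth and satisfy $\xi(v)=(\mu_1,0,s)+O(\|v\|^2)$. Let

$$
f(v)=H_v(\xi(v))=\tfrac12\|s\|^2+O(\|v\|^3),
$$

and write $\bar f$ for the profile case. Since $\bar\xi$ is stationary, there is a smooth matrix $M_1$ with

$$
f-\bar f=(\xi-\bar\xi)^\top M_1(v)\,(\xi-\bar\xi)=O(\|v\|^4). \tag{A.2}
$$

**Lemma A.1** *(i) $f=\frac12\|R\|^2$ for a smooth map $R(v)=s+O(\|v\|^2)$.*

*(ii) $T=2nf(\bar V)+O(n^{-4})$ whenever $\|\bar V\|\le2\rho$, apart from an event of probability $O(n^{-2})$. Under Condition 4 there is no exceptional event for large $n$.*

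**Proof** (i) Note that $\Lambda_v(\theta,0)\equiv0$. Where $\tilde\theta_2(v)=0$, all five points $\xi(v)$ therefore equal $(\tilde\theta_1(v),0,0)$. There $\bar f=0$ and $\nabla\bar f=(\partial_vH_v)(\bar\xi)=0$. By (A.2), $f$ and $\nabla f$ vanish there too.

Taylor's formula in the coordinates $(\tilde\theta_2,y)$ now gives $f=\frac12\tilde\theta_2^\top M_2(v)\tilde\theta_2$, with $M_2$ smooth and symmetric and $M_2(0)=I$. Take $R=M_2^{1/2}\tilde\theta_2$.

(ii) By the Markov and Rosenthal inequalities, outside an event of the stated kind we have $\max_iA_{K+1}(z_i)\le L$, and the sample means of $A_2$ and $A_{K+1}^{K+1}$ are bounded. Then $\Lambda^*$ has bounded derivatives up to order $K+1$ on the ball of radius $1/(2L)$.

Write each system of equations above for $\Lambda^*$. On that ball its Jacobian is within $o(1)$ of a fixed nonsingular matrix, and the solution for $\Lambda_{\bar V}$ satisfies it up to $O(\rho^K)$. It therefore has a unique solution there, at distance $O(\rho^K)=O(n^{-5})$ from the latter. The multipliers so obtained are global maximizers, by concavity.

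It remains to localize $\theta$. Since $\Theta$ is small, the Jacobian of $\bar m(\theta)=n^{-1}\sum m(z_i,\theta)$ is within $1/2$ of $-I$ on $\Theta$, so the roots are unique in $\Theta$. If $\ell(\theta)\le\ell(0)=O(n\rho^2)$, Pinsker's inequality shows that the optimal weights satisfy

$$
\sum|\pi_i-n^{-1}|=O(\rho). \tag{A.3}
$$

For $\theta\in\Theta$ this gives $\bar m(\theta)=O(L\rho)$, and hence $\theta=O(L\rho)=o(1/L)$. On a ball of that size, $\ell(\theta_1,0)/(2n)$ has Hessian $I+o(1)$. Its minimum is thus the stationary point already found. ∎

Let $\mathcal C(t)$ be the truncation at degree $K$ of the formal cumulant series $n^{-1}\sum\log E\exp(t^\top V_i)$. Let $\mathcal I(v)=\frac12\|v\|^2+O(\|v\|^3)$ be its local Legendre transform. For small $r\in R^q$ define

$$
\Delta(r)=\tfrac12\|r\|^2-\min_{R(v)=r}\mathcal I(v)=\max_{R(v)=r}\{f(v)-\mathcal I(v)\},
$$

with $v$ near $0$. In the coordinates $(r,y)$, $\mathcal I$ is uniformly convex in $y$. Hence $\Delta$ is smooth, and the optimizer is $v=(r,0)+O(\|r\|^2)$.

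**Lemma A.2** *We have*

$$
\Delta(r)=\begin{cases}\frac12\|\delta(r)\|^2+O(\|r\|^5)&\text{for }W,\\[2pt] \eta(r)+O(\|r\|^6)&\text{for }\widetilde W,\\[2pt] O(\|r\|^K)&\text{for }\overline W,\ W^\circ,\ \widetilde W^\circ.\end{cases}
$$

**Proof** At $v=(s,0)$ we have $1+v^\top V=1+s^\top m_2$, so the subspace $y=0$ represents the sub-family (1). We first compare $f$ and $\mathcal I$ on this subspace.

*Step 1: the profile ratio.* Put $t(s)=\bar E\{V\langle\log(1+s^\top m_2)\rangle_K\}$. By Condition 3, $t(s)^\top V_i$ equals $\langle\log(1+s^\top m_2)\rangle_K$ minus a nonrandom term. That term cancels in

$$
E\{V_i\exp(t^\top V_i)\}/E\exp(t^\top V_i),
$$

and $E(1+s^\top m_2)=1$ for each $i$. Comparing formal power series, whose coefficients are finite moments, gives

$$
\nabla\mathcal C(t(s))=\bar E\{V(1+s^\top m_2)\}+O(\|s\|^K)=(s,0)+O(\|s\|^K).
$$

Thus $\nabla\mathcal I(s,0)=t(s)+O(\|s\|^K)$.

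Let $\xi_s=(0,0,s)$. In the first derivatives of $H_{(s,0)}$ at $\xi_s$, the weight $1+s^\top m_2$ cancels the denominator produced by the logarithm. Up to $O(\|s\|^K)$, these derivatives are $\bar Em$ and $\bar E\,\partial_{\theta_1}(s^\top m_2)$. Both vanish by Condition 1, so $\bar\xi(s,0)=\xi_s+O(\|s\|^K)$.

Since $\nabla\bar f=(\partial_vH_v)(\bar\xi)$ and $(\partial_vH_v)(\xi_s)=t(s)$, we obtain

$$
\nabla(\bar f-\mathcal I)(s,0)=O(\|s\|^K),\qquad(\bar f-\mathcal I)(s,0)=O(\|s\|^{K+1}). \tag{A.4}
$$

*Step 2: the plug-in ratios.* For $W^\circ$ and $\widetilde W^\circ$ we have $\hat\theta_1(s,0)=0$, so $\xi(s,0)=\xi_s+O(\|s\|^K)$. By (A.2), the bounds (A.4) hold for these statistics too.

For $W$ and $\widetilde W$, Lemma 1 gives $\tilde\theta_1(s,0)=\delta(s)+O(\|s\|^3)$. The Hessian of $H_{(s,0)}$ at $\xi_s$ has blocks

$$
H_{\lambda\lambda}=-I+O(\|s\|),\qquad H_{\theta_1\lambda_1}=-I+O(\|s\|),\qquad H_{\theta_1\lambda_2}=O(\|s\|),
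$$

$$
H_{\theta_1\theta_1}=\bar E\,\partial^2_{\theta_1}(s^\top m_2)+O(\|s\|^2).
$$

For $W$, solving for the multiplier gives $\xi-\xi_s=(\delta(s),-\delta(s),0)+O(\|s\|^3)$. Therefore

$$
(f-\bar f)(s,0)=\|\delta(s)\|^2-\tfrac12\|\delta(s)\|^2+O(\|s\|^5).
$$

For $\widetilde W$, we have $\lambda_1=0$ and $\lambda_2-s=O(\|s\|^3)$. The Hessian terms involving $\lambda_2$ and the cubic remainder are all $O(\|s\|^6)$. Only the $\theta_1\theta_1$ block remains, and

$$
(f-\bar f)(s,0)=\eta(s)+O(\|s\|^6).
$$

In both cases (A.2) and (A.4) give $\nabla(f-\mathcal I)(s,0)=O(\|s\|^3)$.

*Step 3: leaving the subspace.* Put $h=f-\mathcal I$. Near the origin $\partial_y^2h\le-\frac12I$, so

$$
h(s,y)\le h(s,0)+\|\partial_yh(s,0)\|^2.
$$

The last term is $O(\|s\|^6)$ for $W$ and $\widetilde W$, and $O(\|s\|^{2K})$ for the others. Applying this at the optimizer, where $s=r+O(\|r\|^2)$, gives the upper bounds on $\Delta$. For the lower bounds, evaluate $h$ at the point $(s',0)$ with $R(s',0)=r$, where again $s'=r+O(\|r\|^2)$. ∎

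**Lemma A.3** *There are smooth functions $\alpha_0,\alpha_1$ with $\alpha_0(0)=1$, and a sub-probability density*

$$
p_n(x)=g(x)\,E\Big[e^{n\Delta(r)}\{\alpha_0(r)+n^{-1}\alpha_1(r)+O(n^{-2})\}\Big],\qquad r=\sqrt{x/n}\,\omega, \tag{A.5}
$$

*supported on $[0,n\rho^2/4]$, such that for all $x$*

$$
\int_{x+Cn^{-4}}^\infty p_n-\epsilon_n\le P(T>x)\le\int_{x-Cn^{-4}}^\infty p_n+\epsilon_n.
$$

*Here $\epsilon_n=O(n^{-2})$, and $\epsilon_n=O(\exp(-cn\rho^2))$ under Condition 4.*

**Proof** Condition each $z_i$ on $\|V_i\|\le L$. This changes the joint law, and each fixed moment, by $O(n^{-j})$ for every $j$. Under Condition 4 it changes nothing for large $n$. Let $\mathcal C^*$ be the resulting average cumulant generating function and $\mathcal I^*$ its Legendre transform. Put $U=\bar V+n^{-6}N$, where $N$ is independent of the data and has an infinitely differentiable density supported in the unit ball.

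For $\|v\|\le\rho$, choose $t=O(\rho)$ with $\nabla\mathcal C^*(t)=v$, and tilt the law of each $V_i$ by $\exp(t^\top V_i)$. Since $L\rho\to0$, the tilting densities are $1+o(1)$ uniformly. The moment bounds and Condition 3(iii) therefore persist.

The density of $U$ at $v$ is $e^{-n\mathcal I^*(v)}\{1+O(n^{-5})\}$ times its tilted density. By Fourier inversion, the tilted density equals

$$
\frac{n^{d/2}}{(2\pi)^d}\int\prod_i\varphi_i(\tau/\sqrt n)\,\varphi_N(n^{-11/2}\tau)\,d\tau,
$$

where $\varphi_i$ and $\varphi_N$ are the characteristic functions of the centered tilted $V_i$ and of $N$.

Fix a small $c_1>0$. On $\|\tau\|>c_1\sqrt n$ the product is exponentially small, by the arithmetic–geometric mean inequality, while the integral of the modulus of the last factor is polynomial in $n$. On $\|\tau\|\le c_1\sqrt n$ the last factor is $1+O(n^{-5})$, and we expand $\sum\log\varphi_i$ through fifth cumulants, as in [1, Chapter 2]. The terms of orders $n^{-1/2}$ and $n^{-3/2}$ are odd and integrate to zero. The density of $U$ is thus

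$$
(n/2\pi)^{d/2}e^{-n\mathcal I^*(v)}\{a_0+n^{-1}a_1+O(n^{-2})\}.
$$

Here $a_0=\det\{\nabla^2\mathcal C^*(t)\}^{-1/2}$, and $a_1$ is a smooth function of the second to fourth derivatives of $\mathcal C^*$ at $t$.

For $t=O(\rho)$, the derivatives of $\mathcal C^*-\mathcal C$ up to order four are $O(n^{-5})$, by the choice of $K$. We may therefore replace $\mathcal C^*,\mathcal I^*$ by $\mathcal C,\mathcal I$.

Change variables to $(r,y)$ and integrate out $y$ by Laplace's method. For $\|r\|\le\rho/2$, the domain contains a ball of radius $\rho/2$ about the minimizer, and $n\rho^2\ge n^{1/5}$. On the event $\{\|U\|\le\rho,\ \|R(U)\|\le\rho/2\}$, the vector $R(U)$ therefore has density

$$
(n/2\pi)^{q/2}e^{-n\|r\|^2/2+n\Delta(r)}\{\alpha_0(r)+n^{-1}\alpha_1(r)+O(n^{-2})\}.
$$

By Bernstein's inequality, the complement of this event has probability $O(\exp(-cn\rho^2))$. Polar coordinates give (A.5) as the density of $n\|R(U)\|^2$. Lemma A.1 compares this variable with $T$. ∎

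**Proof of Theorem 1** Take $\gamma=2/5$, so that $x\le n^{1/5}$ in (A.5). By Lemma A.2, $\Delta(r)=O(\|r\|^4)$. Let $\Delta_4$ be its quartic part, so that $D_n=2E\Delta_4(\omega)$. Expand the exponential and the amplitudes in (A.5). Terms odd in $\omega$ average to zero, leaving

$$
p_n(x)=g(x)\Big\{1+\frac{d_0+d_1x+D_nx^2/2}{n}+O\Big(\frac{(1+x)^4}{n^2}\Big)\Big\}
$$

with bounded $d_0,d_1$. The total mass is $1+O(n^{-2})$, which determines $d_0$ up to $O(n^{-1})$. Now

$$
\int_0^x(t-q)g(t)\,dt=-2xg(x),\qquad\int_0^x\{t^2-q(q+2)\}g(t)\,dt=-2x(x+q+2)g(x).
$$

A shift of $O(n^{-4})$ in $x$ costs $O(n^{-2})$, even when $q=1$. This proves (3) with $B_n=2d_1+(q+2)D_n$.

For $c=1+a/n$ with $a$ bounded, (3) gives

$$
P(T\le cx)-G(x)=n^{-1}(a-B_n-D_nx)\,xg(x)+O(n^{-2}).
$$

Taking $a=B_n$ proves (a), and minimizing over $a$ gives the constant in (b). If $n|c-1|$ exceeds a large constant, the error is at least $\sup_x|G(cx)-G(x)|-O(n^{-1})$. This exceeds the error at $c=1$, so such $c$ do not affect the infimum. ∎

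**Proof of Theorem 2** We may assume $\epsilon<2/5$. Take $\gamma=\epsilon/3$. For $x\le n^{1-\epsilon}$, both $\epsilon_n$ and $1-G(n\rho^2/4)$ are exponentially small relative to $1-G(x)$.

On the support of $p_n$, the derivative of $n\Delta(\sqrt{x/n}\,\omega)$ in $x$ is $O(\rho^2)=o(1)$, and the amplitude is $1+o(1)$. Also $E[\exp\{(\chi^2_q-x)/4\}\mid\chi^2_q>x]$ is bounded in $x\ge0$. Integrating (A.5) therefore gives, uniformly in $x\le n^{1-\epsilon}$,

$$
\varrho_T(x)=\{1+o(1)\}\,E\exp\{n\Delta(\sqrt{x/n}\,\omega)\}+o(1).
$$

By Lemma A.2, the exponent is $x^2n^{-1}\{\frac12\|\delta(\omega)\|^2+o(1)\}$ for $W$, and $x^{5/2}n^{-3/2}\{\eta(\omega)+o(1)\}$ for $\widetilde W$. Since $\eta$ is odd, the two displayed formulas follow.

Under the stated nondegeneracy, these formulas stay bounded above $1$ when $x$ is of the critical order. Moreover, the relevant form exceeds a positive constant with probability bounded away from zero. This gives divergence beyond the critical order. Passing to subsequences completes both equivalences. ∎

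**Proof of Theorem 3** Choose $\gamma$ as in the last proof. Now $n\Delta=O(n\rho^K)=O(n^{-4})$ on the support of $p_n$. Averaging over $\omega$ and normalizing gives

$$
p_n(x)=g(x)\Big\{1+\frac{B_n(x-q)}{2n}+O\Big(\frac{(1+x)^2}{n^2}\Big)\Big\},
$$

where the coefficient is identified, up to $O(n^{-1})$, by (3). The density of $(1+B_n/n)\chi^2_q$ has the same expansion. Integrating over the tail and using Lemma A.3 proves both claims. ∎

### 6.2 Proofs for the results in Section 5

**Proof of Lemma 2** Replace $e$ by $be/\sigma$ and $\psi(t)$ by $\psi(\sigma t/b)/\sigma$, and write $x_i=(w_i,u_i)$. Then $m(z_i,\theta)=x_i\psi(e_i-x_i^\top\theta)$ satisfies Condition 1. Condition 6 is invariant under linear maps and bounds $\|x_i\|$, so Condition 2 holds. Substitution in (2) gives (4).

Each product in Condition 3 is a polynomial in $x$ times a monomial in $\psi(e),\psi'(e),\dots$. Let $F(x)$ be a basis of the polynomials of sufficiently high degree, orthonormal for the empirical design. It is bounded at the design points by Condition 6. Let $h(e)\in R^k$ be an orthonormal basis of the span of the centered monomials. Then $V_i=F(x_i)\otimes h(e_i)$ satisfies (i), (ii) and the moment bounds, and it is bounded in the bounded case.

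If $c^\top h'(e)=0$ almost surely, then $c^\top h$ is constant on the support, which is an interval. This forces $c=0$. Hence $h'(e_1),\dots,h'(e_k)$ are linearly independent with positive probability, and $\sum_{j\le k}h(e_j)$ has an absolutely continuous component. The characteristic function $\varphi$ of $h(e)$ therefore has modulus bounded away from $1$ outside each neighborhood of $0$.

Regarding $t$ as a matrix, $E\exp(\mathrm i\,t^\top V_i)=\varphi(t^\top F(x_i))$. The numbers $\|t^\top F(x_i)\|^2$ have mean $\|t\|^2$ and are at most $C\|t\|^2$. A fixed positive fraction of them thus exceed $\|t\|^2/2$, which proves (iii).

To remove the localization, work on the event used in Lemma A.1. Suppose that $\theta\notin\Theta$ and $\ell(\theta)\le\ell(0)$. Let $\theta'$ be the point where the segment from $0$ to $\theta$ leaves $\Theta$. Monotonicity of $\psi$ gives $\theta'^\top\sum\pi_im(z_i,\theta')\ge0$. By (A.3), the same quantity is at most $-\|\theta'\|^2/2+o(1)$, a contradiction. The same argument with $\pi_i=1/n$ localizes both estimators. ∎

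**Proof of Corollary 1** Correctability follows from Theorem 1 and Lemma 2. The first moment of $p_n$ is $q+qB_n/n+O(n^{-2})$. It also equals $E\{2n\langle f\rangle_4(\bar V)\}+O(n^{-2})$, because fifth moments of $\bar V$ and $E\|\bar V\|^6$ are $O(n^{-3})$. We may thus take $qB_n$ to be the coefficient of $n^{-1}$ in this expectation. The equations defining $f$ have fixed linear parts, so this coefficient is a fixed polynomial in the stated moments.

For the estimated factor, expand the residual averages in $\tilde\theta$, enlarging $V$ if necessary. With probability $1-O(n^{-2})$, the estimate is $B(\bar V)+O(n^{-5})$, where $B$ is smooth and $B(0)=B_n$. Repeat Lemma A.3 for

$$
f_\tau(v)=f(v)\,\frac{1+\tau B(0)}{1+\tau B(v)}\qquad\text{at }\tau=1/n.
$$

The resulting functions $\Delta,\alpha_0,\alpha_1$ are smooth in $\tau$, and the quadratic part of $f_\tau$ does not depend on $\tau$. The change in $n\Delta$ is therefore smooth and $O(\|r\|^3)$. Its exponential can be absorbed in $\alpha_0$ without changing the second derivatives at $0$. Hence (3) is unchanged up to $O(n^{-2})$.

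For least squares, orthogonality of the design gives $\tilde\theta_1=\hat\theta_1$. Take $\sigma=1$, and put $A=n^{-1}\sum u_ie_i$ and $\tilde\theta_1=n^{-1}\sum w_ie_i$. By [4], the $n^{-1}$ term in the formal mean of $\ell_2(0)$, the EL statistic of the vectors $u_ie_i$, is the sum of the first two terms of (5).

For vectors with mean $A$ and raw moment tensors $S_2,S_3$, the EL statistic divided by $n$ is

$$
A^\top S_2^{-1}A+\tfrac23S_3[S_2^{-1}A,S_2^{-1}A,S_2^{-1}A]
$$

plus terms of degree at least four in $A$. Replacing $e_i$ by $e_i-w_i^\top\tilde\theta_1$ leaves $A$ unchanged. Through fourth order, $\widetilde W-\ell_2(0)$ therefore equals

$$
\sum_i\Big\{2(u_i^\top A)^2(w_i^\top\tilde\theta_1)e_i-(u_i^\top A)^2(w_i^\top\tilde\theta_1)^2-2(u_i^\top A)^3\,w_i^\top\tilde\theta_1\Big\}.
$$

Since $A$ and $\tilde\theta_1$ are uncorrelated, pairing the factors gives the expectation $(2-1)\sum h_{ii}k_{ii}+O(n^{-2})$. This proves (5). ∎

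**Proof of Theorem 4** (a) Choose a compact interval $J$ on which $\psi$ takes both signs and is not affine. Let $X$ be the space of continuous functions $\phi$ on $J$ with $\int\psi\phi=0$. Its strictly positive members form a nonempty open cone. After normalization they are error densities satisfying Condition 5 in the bounded case.

For continuous $h$, let $L_h$ be the linear form $\phi\mapsto\int h\phi$ on $X$. It vanishes if and only if $h$ is a multiple of $\psi$ on $J$. The number $\kappa$ is a positive multiple of

$$
\mathcal Q=L_{\psi^2}L_{\psi''}-2L_{\psi'}L_{\psi\psi'}.
$$

Suppose that $\mathcal Q$ vanishes on the cone, and hence on $X$. Then $L_{\psi'}L_{\psi\psi'}$ vanishes on the kernel of $L_{\psi^2}$. One of the two factors must vanish on that whole kernel, so it is a multiple of $L_{\psi^2}$.

If $\psi'=c_1\psi^2+c_2\psi$, then $\psi\equiv0$ by uniqueness for ordinary differential equations, because $\psi$ has a zero. This is impossible.

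Hence $\psi\psi'=c_1\psi^2+c_2\psi$, so $\psi'=c_1\psi+c_2$ wherever $\psi\ne0$. Here $c_2\ne0$, since otherwise $\psi$ could not leave zero. The zero set of $\psi$ is an interval with $\psi'=c_2$ at its ends. It is therefore a single point, and the equation holds throughout $J$. It follows that

$$
L_{\psi'}=c_2L_1,\qquad L_{\psi''}=c_1c_2L_1,\qquad \mathcal Q=-c_1c_2L_1L_{\psi^2}.
$$

Thus $c_1=0$ and $\psi$ is affine on $J$, a contradiction. Some density in the cone therefore has $\kappa\ne0$.

With a nuisance intercept we may take the first coordinate of $w_i$ to be $1$. The first coordinate of $a(\omega)$ is then $1$, so $E\|\delta(\omega)\|^2\ge\kappa^2$. Theorems 1(b) and 2(a) give the conclusions.

(b) A bounded nonconstant monotone function cannot satisfy $\psi''=c\psi$ on the whole line. After enlarging $J$, we therefore have $L_{\psi''}\ne0$. The product $\mathcal QL_{\psi''}$ is a nonzero polynomial on $X$, so it does not vanish identically on the open cone. This gives a law with $\kappa\nu\ne0$. The design calculation in the Example and Theorem 2(b) complete the proof. ∎
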